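\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,algorithm,algorithmic,hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{result*}{Result}
\newtheorem{definition}{Definition}

\title{Faster quantum Expectation-Maximization for Gaussian mixtures,\\ with optimal query complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the quantum and classical query complexity of one iteration of Expectation-Maximization (EM) for a balanced mixture of $k\geq2$ Gaussians on $n$ points in dimension $d$. At accuracy $\epsilon$ relative to the scale of the data, updating the means and covariances takes $\widetilde\Theta(d\min\{n,kd/\epsilon,k/\epsilon^2\})$ quantum queries. Our algorithm runs in time $\Ot(k^{1.5}d^2\epsilon^{-1}\min\{d,1/\epsilon\}^{0.126}+kd^{2.251})$. The algorithm of Kerenidis, Luongo and Prakash takes time $k^{4.5}d^2\epsilon^{-3}$ multiplied by condition numbers and other data-dependent parameters. The lower bound holds even when the current covariances are the identity. It also settles the dependence on the dimension for one iteration of quantum $k$-means.
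\end{abstract}

\section{Introduction}

Many quantum algorithms for machine learning have a running time that is polylogarithmic in the size of the training set and polynomial in a list of other parameters, such as condition numbers, matrix norms and the precision. To judge what a quantum computer contributes, one needs to know which of these factors belong to the problem and which come from the method.

We study this question for Expectation-Maximization (EM) \cite{DLR77}, the standard method for fitting a Gaussian Mixture Model (GMM). The input is a dataset $V\in\R^{n\times d}$, whose rows have squared norm at most $\eta$, together with a mixture of $k$ Gaussians. One iteration returns new mixing weights, means and covariance matrices. Kerenidis, Luongo and Prakash \cite{KLP20} gave a quantum algorithm, QEM, which computes these with errors $\delta_\theta$, $\delta_\mu$ and $\delta_\mu\sqrt\eta$ respectively when the components have comparable weights. The leading term of its running time is
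\begin{equation}\label{eq:old}
\Ot\left(\frac{d^2k^{4.5}\eta^3\kappa(V)\kappa(\Sigma)\mu(\Sigma)}{\delta_\mu^3}\right).
\end{equation}
Here the data is scaled so that $\eta\geq1$, $\kappa$ denotes a condition number, and $\mu(\Sigma)\in[1,\sqrt d]$ is a normalization factor from quantum linear algebra.

In this work we obtain the same guarantees with a faster algorithm, and we prove that its number of queries is optimal.

\begin{result*}[see Theorems \ref{th:main} and \ref{th:lower}]
Let $\epsilon=\delta_\mu/\sqrt\eta\leq1$ and
\begin{equation}\label{eq:N}
N=\frac{k}{\epsilon}\min\Big\{d,\frac1\epsilon\Big\}+\frac{\sqrt k}{\delta_\theta}.
\end{equation}
Given quantum access to the entries of $V$, one EM iteration for a balanced GMM can be performed with $\Ot(dN)$ queries. For $\delta_\theta\geq\epsilon$, the running time is
\begin{equation}\label{eq:new}
\Ot\left(\frac{k^{1.5}d^2\sqrt\eta}{\delta_\mu}\,\min\Big\{d,\frac{\sqrt\eta}{\delta_\mu}\Big\}^{0.126}+kd^{2.251}\right).
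\end{equation}
Conversely, for $k\geq2$, $d\geq4$, $n\geq2k$ and $\epsilon\leq1/120$, every quantum algorithm needs $\Omega(d\min\{n,N\})$ queries.
\end{result*}

Compared with \eqref{eq:old}, the leading term keeps the factor $d^2$. The exponent of $k$ falls from $4.5$ to $1.5$, that of $1/\delta_\mu$ from $3$ to at most $1.126$, and that of $\eta$ from $3$ to at most $0.563$. The factors $\kappa(V)$ and $\mu(\Sigma)$ disappear, and $\kappa(\Sigma)$ affects only the word length. The additive term pays for classical linear algebra on the covariances. A covariance produced by EM has trace at most $\eta$, so $\eta\kappa(\Sigma)\geq d$ under the normalization $\norm\Sigma=1$ of the routines in \cite{KLP20}. In that setting \eqref{eq:old} is at least $kd^3$.

At high precision the time is nearly optimal in $d$ as well. For fixed $\zeta\in(0,1/4]$ and $\epsilon\leq d^{-1/(4\zeta)}$ it is $\Ot(k^{1.5}d^{2+\zeta}/\epsilon)$, while the lower bound for large $n$ is $\Omega(kd^2/\epsilon)$. We do not prove that the remaining factor $\sqrt k$ is necessary. We show that reducing it would speed up a batched orthogonal vectors problem.

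We also compare with classical algorithms. Their query complexity is $\widetilde\Theta(d\min\{n,k/\epsilon^2+1/\delta_\theta^2\})$, and subsampling attains it. For the means and covariances, a quantum computer therefore saves queries only when $\epsilon<1/d$, and on large datasets it then saves a factor $1/(d\epsilon)$.

Section \ref{sec:prelim} collects our tools and Section \ref{sec:em} recalls EM. The algorithm is analyzed in Section \ref{sec:alg} and the lower bounds are proved in Section \ref{sec:lower}. Diagonal mixtures, $k$-means and Maximum A Posteriori (MAP) estimates are treated in the Appendix.

\subsection{Related work}

QEM \cite{KLP20} and the hard-assignment algorithm of Miyahara, Aihara and Lechner \cite{MAL19} both extend the $q$-means algorithm \cite{KLLP19}. We know of no later improvement for Gaussian mixtures, and of no earlier lower bound for them.

For $k$-means there has been progress. The work closest to ours is that of Cornelissen, Doriguello, Luongo and Tang \cite{CDLT}, who replaced quantum linear algebra and tomography by the multivariate mean estimator of Cornelissen, Hamoudi and Jerbi \cite{CHJ22}. In our notation they obtain $\Ot(k^{1.5}d(\sqrt k+\sqrt d)/\epsilon)$ quantum queries. For large $n$ they prove lower bounds of $\Omega(kd/\epsilon)$ quantum and $\Omega(kd/\epsilon^2)$ classical queries. Corollary \ref{cor:diag} shows that the factor $d^{1.5}$ in their upper bound is necessary. Their bounds, and those of Chen et al.\ \cite{Chen25}, are stated in terms of average norms or within-cluster variances, which can be smaller than $\eta$. We do not pursue that refinement.

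We follow \cite{CDLT} in treating the update as mean estimation, and our estimator is the one of \cite{CHJ22}, which builds on \cite{Jor05,GAW19}. Used as a black box for a GMM, it processes $kd/\epsilon$ samples at a cost of $kd^2$ each, for a total time of $k^2d^3/\epsilon$. To reach \eqref{eq:new} we run all samples side by side. We sort them by component in superposition and evaluate their quadratic forms together by rectangular matrix multiplication.

Several ingredients of this scheme are known. Parallel accumulation of the phase in amplitude estimation appears in \cite{OWY25}. Huggins, Khattar and Wiebe \cite{HKW25} amortize data loading over parallel phase estimation. Parallel memory access through sorting networks is from \cite{BBG13}. Drawing one label per point is the idea of stochastic EM \cite{CD85}, and we draw it by maximum finding followed by rejection sampling, as in \cite{AG19}.

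Our quantum lower bound uses the adversary method \cite{Amb02}. Like those of \cite{CHJ22,CDLT}, it hides many independent problems in one average. The new point is that the expectation step makes each row cost $\Omega(d)$ queries, and that this cost multiplies the cost of the maximization step.

\section{Preliminaries}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean and spectral norms and $\norm\cdot_F$ for the Frobenius norm. Data entries are $b$-bit fixed-point numbers. Model parameters are $b$-bit rationals with $\theta_j\geq2^{-b}$ and $\Sigma_j\succeq2^{-b}I$. ``With high probability'' means with probability $1-\Delta$ for a chosen $\Delta>0$. The notation $\Ot$ hides polynomials in $b$ and in the logarithms of $n,d,k,1/\Delta$ and the inverse errors. Time counts queries, one- and two-qubit gates, and classical bit operations. Elementary functions and rotations by computed angles are evaluated to $\Ot(1)$ bits. This makes their total error negligible, and we treat them as exact.

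We use three quantum procedures.

\begin{theorem}[Fixed-point amplification \cite{YLC14}]\label{th:amp}
Let $U\ket0=\sqrt p\ket\psi\ket1+\sqrt{1-p}\ket{\psi'}\ket0$, and let $\lambda,\xi>0$. There is a circuit, independent of $p$, made of $O(\lambda^{-1/2}\log(1/\xi))$ uses of $U$, $U^\dagger$ and phase shifts on $\ket0$ and on the flag qubit, with the following behaviour. If $p\geq\lambda$, its output is within $\xi$ of $\ket\psi\ket1$ up to a phase. If $p=0$, the flag remains $0$.
\end{theorem}

\begin{theorem}[From probabilities to phases {\cite[Section 4.2]{GAW19}}]\label{th:phase}
Let $U=\sum_x\ket x\!\bra x\otimes U_x$, where $U_x$ acts on $m$ qubits and a flag qubit of $U_x\ket0$ is $1$ with probability $p(x)$. There is a circuit that maps each $\ket x\ket0$ to within $\xi$ of $e^{\mathrm ip(x)}\ket x\ket0$. It consists of $O(\log(1/\xi))$ controlled uses of $U$ and $U^\dagger$, and $\Ot(m)$ further gates that do not act on $x$.
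\end{theorem}

\begin{theorem}[Phase estimation {\cite[Theorem 11]{BHMT02}}]\label{th:pe}
Measuring $H^{-1/2}\sum_{u=0}^{H-1}e^{\mathrm iuy}\ket u$ in the Fourier basis gives $y$ modulo $2\pi$ to within $2\pi/H$, with probability at least $8/\pi^2$.
\end{theorem}

Let $\omega(1,1,\alpha)$ be the exponent of multiplying a $p\times p$ matrix by a $p\times p^\alpha$ matrix over $\mathbb Q$. The following extends the bound $9/4$ for square matrices \cite{OAI26}.

\begin{theorem}[Rectangular matrix multiplication \cite{Uzn26}, {\cite[Theorem 1.2]{ABZ26}}]\label{th:mm}
For every $\alpha\geq1$, we have $\omega(1,1,\alpha)\leq\alpha+1+1/(4\alpha)$.
\end{theorem}

Fix constants $\omega>\omega(1,1,1)$, $\alpha\geq1$ and $\beta\in(0,1]$ such that $\omega(1,1,\alpha)<\alpha+1+\beta$. Our default choice is $(\omega,\alpha,\beta)=(2.251,2,0.126)$. The earlier bounds of \cite{ADV24} allow $(2.372,2,0.251)$, and no query bound depends on this choice. For $g\geq1$ define
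$$\MM(g)=d^2g\,\min\{d,g^{1/\alpha}\}^{\beta-1}.$$
This function is nondecreasing, is at least $\max\{d^2,dg\}$, and satisfies $\MM(cg)\leq c\,\MM(g)$ for $c\geq1$.

A product of shape $(d+1)\times(d+1)\times g$, in any order, has a uniform Boolean circuit of size $\Ot(\MM(g))$. To see this, put $p=\min\{d,g^{1/\alpha}\}$ and cut it into $O(d^2g/p^{2+\alpha})$ products of shape $p\times p\times p^\alpha$. Each is computed by applying a fixed rational bilinear identity recursively to logarithmic depth, so all intermediate numbers have $\Ot(1)$ bits.

\begin{lemma}[Batched quadratic forms]\label{lem:forms}
Let $g$ and $B\leq kg$ be positive integers. There is a reversible circuit of size $\Ot(k\MM(g))$ which takes fixed-point matrices $A_1,\dots,A_k\in\R^{(d+1)\times(d+1)}$ and triples $(j_s,w_s,z_s)_{s\in[B]}$, and replaces each $z_s$ by $z_s\oplus w_s^TA_{j_s}w_s$. It returns its ancillas to zero.
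\end{lemma}

\begin{proof}
First consider $R$ lookups in a table of $T$ records, each of $m$ words and with distinct keys. Sort records and requests together by key with a sorting network, placing each record before its requests. Copy each record to its requests by a segmented prefix scan, give zero to unmatched requests, and sort back. This circuit has size $\Ot((R+T)m)$.

Now sort the triples by the label $j_s$. Use prefix scans to cut each label class into consecutive groups of $g$ triples, the last possibly smaller, and to number the groups and the positions inside them. There are at most $B/g+k\leq2k$ groups. A lookup of size $\Ot(kgd)$ places the vectors of group $c$ in the columns of a matrix $W_c\in\R^{(d+1)\times g}$, padded with zeros. Lookups of size $\Ot(kg+kd^2)$ give each group its label $j(c)$ and a copy of $A_{j(c)}$.

Compute the $2k$ products $A_{j(c)}W_c$, and take the inner product of each column with the same column of $W_c$. A last lookup returns these values to the triples. We make this Boolean circuit reversible by computing, adding the outputs to the $z_s$, and uncomputing.
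\end{proof}

We apply the lemma to circuits of the following kind. A \emph{thread} has a private workspace and may query the data. It may also make \emph{form calls}
$$\ket{A_1,\dots,A_k}\ket{j,w,z}\mapsto\ket{A_1,\dots,A_k}\ket{j,w,z\oplus w^TA_jw},$$
where the matrices sit in a shared register. Its other gates use shared registers only as controls. Inverses and controlled versions of threads are again threads, with constant overhead, since a controlled call can be made by computing into a scratch word, copying under control, and uncomputing.

\begin{lemma}[Running threads together]\label{lem:threads}
Suppose a thread has $q$ form calls and $t$ other operations. Then $B\leq kg$ copies of it, with separate workspaces and the same shared registers, can be applied in time $\Ot(qk\MM(g)+Bt)$. If the label of each call is fixed in advance, the time is $\Ot(q\MM(B)+Bt)$.
\end{lemma}

\begin{proof}
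Operations of different copies commute, because they overlap only on the shared registers, where they are block diagonal. So we may apply the first operation of all copies, then the second, and so on. Each layer of $B$ form calls is one use of Lemma \ref{lem:forms}. If its label is fixed, we use that lemma with one matrix and $g=B$.
\end{proof}

\begin{claim}[Boosting \cite{NY83}]\label{cl:boost}
Suppose an estimate of a vector has error at most $r$ with probability at least $2/3$. From $O(\log(1/\Delta))$ independent copies one can select, without knowing $r$, an estimate with error at most $3r$ with probability $1-\Delta$.
\end{claim}

\begin{proof}
With probability $1-\Delta$, a strict majority of the copies have error at most $r$. Select the copy that is the centre of the smallest ball containing a strict majority. That ball has radius at most $2r$ and contains a copy with error at most $r$.
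\end{proof}

\section{EM and Gaussian Mixture Models}\label{sec:em}

A GMM $\gamma=(\theta,\mu_1,\dots,\mu_k,\Sigma_1,\dots,\Sigma_k)$ has density $p(v)=\sum_j\theta_j\phi(v;\mu_j,\Sigma_j)$, where $\phi$ is the Gaussian density. The expectation step assigns to each row $v_i$ the \emph{responsibilities} $r_{ij}=\theta_j\phi(v_i;\mu_j,\Sigma_j)/p(v_i)$. The maximization step returns the model $\gamma'$ given by
$$\theta'_j=\frac1n\sum_ir_{ij},\qquad\mu'_j=\frac1{n\theta_j'}\sum_ir_{ij}v_i,\qquad\Sigma'_j=\frac1{n\theta_j'}\sum_ir_{ij}(v_i-\mu_j')(v_i-\mu_j')^T.$$
The two steps are repeated until the likelihood stops changing appreciably.

Put $w_i=(1,v_i)\in\R^{d+1}$, with coordinates numbered from $0$. The whole update can be read from the \emph{moment matrices}
\begin{equation}\label{eq:S}
S_j=\frac1n\sum_ir_{ij}w_iw_i^T=\theta_j'\begin{pmatrix}1&\mu_j'^T\\ \mu_j'&\Sigma_j'+\mu_j'\mu_j'^T\end{pmatrix}.
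\end{equation}
If a pair $(i,j)$ is drawn with probability $r_{ij}/n$, then $(S_1,\dots,S_k)$ is the mean of $e_j\otimes w_iw_i^T$.

\section{Quantum EM for GMM}\label{sec:alg}

Our expectation step is a circuit that samples the pair $(i,j)$. The maximization step runs many copies of it to estimate \eqref{eq:S}. We first make the problem precise.

\paragraph{Dataset assumptions}
We are given a bound $\eta\geq\max_i\norm{v_i}^2$. As in \cite{KLP20}, we assume that the input is \emph{balanced}: $\theta_j'\geq c_0/k$ for all $j$, where $c_0\leq1/9$ is a known positive constant. If $c_0$ is not constant, the upper bounds grow by a factor $O(1/c_0)$.

\paragraph{An approximate EM iteration}
The guarantees below are the ones proved for a single iteration in \cite{KLP20}.

\begin{definition}[Approximate update]\label{def:update}
An approximate update of $\gamma$ is a tuple $(\overline\theta,(\overline\mu_j)_j,(\overline\Sigma_j)_j)$ such that, for all $j\in[k]$,
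$$\norm{\overline\theta-\theta'}\leq\delta_\theta,\qquad\norm{\overline\mu_j-\mu_j'}\leq\delta_\mu,\qquad\norm{\overline\Sigma_j-\Sigma_j'}_F\leq\delta_\mu\sqrt\eta.$$
\end{definition}

We write $\epsilon=\delta_\mu/\sqrt\eta$ and assume $\epsilon\leq1$. Rescaling the data and the model together preserves the responsibilities. After rescaling by a power of two and dividing $\epsilon$ by at most $4$, we may assume in this section that $\eta=1$.

\paragraph{Quantum access to the data}
A \emph{query} is the map $\ket{i,l,z}\mapsto\ket{i,l,z\oplus V_{il}}$. The model $\gamma$ is given classically. The QRAM data structure \cite{KP17} used in \cite{KLP20} stores the entries of $V$, and so supports these queries. Our algorithm does need the entries, and a device that only prepares the states $\ket{v_i}$ would not suffice. Our lower bounds hold against the whole data structure.

\subsection{The algorithm and its analysis}

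Algorithm \ref{alg} lists the steps of one iteration, which we analyze in turn.

\begin{algorithm}[ht]
\caption{One iteration of batched quantum EM}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Query access to $V$, a model $\gamma$, precisions $\epsilon,\delta_\theta,\epsilon_\tau$.
\ENSURE An approximate update $\overline\gamma$ and an estimate of its likelihood.
\STATE Write the log-densities as quadratic forms (Lemma \ref{lem:gauss}) and build the label sampler (Lemma \ref{lem:label}).
\STATE Estimate $S_1,\dots,S_k$, using Lemma \ref{lem:coherent} if $\epsilon<1/d$ and Lemma \ref{lem:sample} otherwise.
\STATE Recover the means and covariances (Lemma \ref{lem:musigma}).
\STATE Estimate the mixing weights (Lemma \ref{lem:theta}).
\STATE Estimate the likelihood of $\overline\gamma$ for the stopping rule (Lemma \ref{lem:like}).
\end{algorithmic}
\end{algorithm}

\subsubsection{Expectation}

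\begin{lemma}[Gaussians as quadratic forms]\label{lem:gauss}
For $\xi>0$, one can compute classically in time $\Ot(kd^\omega)$ fixed-point matrices $A_1,\dots,A_k$ such that $|w^TA_jw-\log(\theta_j\phi(v;\mu_j,\Sigma_j))|\leq\xi$ for all $w=(1,v)$ with $\norm v\leq1$.
\end{lemma}

\begin{proof}
Let $P=\Sigma_j^{-1}$ and $c=\log\theta_j-\frac12\log\det(2\pi\Sigma_j)-\frac12\mu_j^TP\mu_j$. The exact matrix is
$$\begin{pmatrix}c&\mu_j^TP/2\\P\mu_j/2&-P/2\end{pmatrix}.$$
It remains to approximate the inverse and the log-determinant. Scale $\Sigma_j$ to a matrix $\Sigma$ with $\lambda I\preceq\Sigma\preceq I$ and $\log(1/\lambda)=\Ot(1)$. With $E=I-\Sigma$,
$$\Sigma^{-1}=\prod_{l\geq0}(I+E^{2^l}),\qquad-\log\det\Sigma=\sum_{l\geq0}\operatorname{tr}\log(I+E^{2^l}).$$
Since $\|E^{2^l}\|\leq e^{-\lambda2^l}$, we need only $\Ot(1)$ terms. Each factor has spectrum in $[1,2]$, where the Taylor series of the logarithm at $3/2$ converges geometrically. So $\Ot(1)$ matrix products give both quantities. Rounding errors grow by a factor $2^{\Ot(1)}$ in total, so $\Ot(1)$ bits suffice.
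\end{proof}

We keep $A_1,\dots,A_k$ in a shared register.

\begin{lemma}[Sampling a label]\label{lem:label}
For $\xi>0$, there is a thread with $d$ queries, $\Ot(\sqrt k)$ form calls and $\Ot(d+\sqrt k)$ other gates whose output contains registers $(i,w_i,j)$. If they are measured, the law of $(i,j)$ is within total variation distance $\xi$ of $(r_{ij}/n)_{i,j}$.
\end{lemma}

\begin{proof}
Prepare a uniform superposition over $i$ and read $w_i$. The scores $s_j=w_i^TA_jw_i$ are fixed-point numbers with $\Ot(1)$ bits, and each is available through one form call.

We find $s^*=\max_js_j$ by binary search. To test whether some score reaches a threshold, prepare a uniform $j$ in a fresh register, flag it if $s_j$ reaches the threshold, and apply Theorem \ref{th:amp} with $\lambda=1/k$. The flag gives the next digit of $s^*$.

Next prepare another uniform $j$, and set a flag with probability $\min\{1,e^{s_j-s^*}\}$. If $s^*$ is correct, the flag has probability at least $1/k$. Given the flag, $j$ has probability proportional to $e^{s_j}$. We apply Theorem \ref{th:amp} once more.

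The row and the digits of $s^*$ act only as controls after they are written. Hence the final law is the same as if they had been measured. Run Lemma \ref{lem:gauss} and all amplifications with error $\xi'$. The amplifications contribute $\Ot(\xi')$ to the total variation distance, and $e^{s_j}/\sum_le^{s_l}$ is within a factor $e^{2\xi'}$ of $r_{ij}$. So $\xi'=\xi/\Ot(1)$ suffices. Each of the $\Ot(\sqrt k)$ amplification rounds has $O(1)$ form calls and $\Ot(1)$ other gates, because its phase shifts act only on the label and the flag.
\end{proof}

\subsubsection{Maximization}

We give two estimators for the moment matrices. The first is the better one at high precision.

\begin{lemma}[Coherent estimation of the moments]\label{lem:coherent}
For $K\geq k$, all entries of $S_1,\dots,S_k$ can be estimated to within $1/K$, with high probability, using $\Ot(Kd)$ queries and time $\Ot(k^{1.5}\MM(K/k))$.
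\end{lemma}

\begin{proof}
Draw $(i,j)$ from the thread of Lemma \ref{lem:label} with $\xi=1/(4K)$, and let $Y=\frac12e_j\otimes w_iw_i^T$. As a vector with $k(d+1)^2$ coordinates, $Y$ has norm at most $1$ and entries in $[-\frac12,\frac12]$. Let $y=\E Y$. Each entry of $2y$ is within $2\xi$ of the corresponding entry of $(S_1,\dots,S_k)$. It therefore suffices to estimate each entry of $y$ to within $1/(4K)$.

Let $H$ be the least power of two with $H\geq8\pi K$, and let $L=\lceil\sqrt{\ln(100H)}\rceil$. A second shared register holds matrices $x=(X_1,\dots,X_k)$. Each coordinate $x_\nu$ is in uniform superposition over the values $(u_\nu+\frac12)/H-\frac12$ with $0\leq u_\nu<H$. The inner product $\langle x,Y\rangle=\frac12w_i^TX_jw_i$ costs one form call to this register. Write $[\cdot]_L$ for clipping to $[-L,L]$, and put $f(x)=\E_Y[\langle x,Y\rangle]_L$.

Extend the thread so that it sets a flag with probability $\frac12+\frac1{2L}[\langle x,Y\rangle]_L$. The sampler does not depend on $x$, so the flag has total probability $\frac12+f(x)/(2L)$. Let $B=2LH$. Theorem \ref{th:phase}, with error $1/(100B)$, turns this into a thread that applies the corresponding phase. Running $B$ copies multiplies $\ket x$ by $e^{\mathrm iHf(x)}$, up to a global phase and an error of $1/100$ in the state.

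We now bound the effect of clipping. For fixed $Y$ and uniform $x$, Hoeffding's inequality gives $\Pr[|\langle x,Y\rangle|>t]\leq2e^{-2t^2}$. By Jensen's inequality,
$$\E_x|f(x)-\langle x,y\rangle|^2\leq\E_Y\E_x(|\langle x,Y\rangle|-L)_+^2\leq\int_0^\infty4te^{-2(L+t)^2}dt\leq e^{-2L^2}.$$
Replacing $f(x)$ by $\langle x,y\rangle$ therefore changes the state by at most $He^{-L^2}\leq1/100$. After this replacement the shared register holds, up to a phase,
$$\bigotimes_\nu\frac1{\sqrt H}\sum_{u_\nu=0}^{H-1}e^{\mathrm iu_\nu y_\nu}\ket{u_\nu}.$$
Measure every coordinate in the Fourier basis. By Theorem \ref{th:pe}, any given $y_\nu$ is obtained to within $2\pi/H\leq1/(4K)$ with probability at least $8/\pi^2-2/100>3/4$. There is no wrap-around, since $|y_\nu|\leq\frac12$. The coordinatewise median of $O(\log(kd/\Delta))$ repetitions is correct in all coordinates with high probability.

Each thread has $\Ot(d)$ queries, $\Ot(\sqrt k)$ form calls and $\Ot(d+\sqrt k)$ other gates. Lemma \ref{lem:threads} with $g=\lceil B/k\rceil=\Ot(K/k)$ gives time $\Ot(k^{1.5}\MM(g)+kg(d+\sqrt k))$. Preparing and measuring $x$ costs $\Ot(kd^2)$. The first term dominates because $\MM(g)\geq\max\{d^2,dg\}$.
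\end{proof}

\begin{lemma}[Estimation of the moments by sampling]\label{lem:sample}
For $K\geq k$, one can compute with high probability matrices satisfying $\|\overline S_j-S_j\|_F\leq(\theta_j'/K)^{1/2}$ for all $j$, using $\Ot(Kd)$ queries and time $\Ot(k^{1.5}\MM(K/k))$. A classical algorithm achieves the same accuracy with $\Ot(Kd)$ queries.
\end{lemma}

\begin{proof}
Run $B=\lceil400K\rceil$ copies of the sampler with $\xi=1/(100B)$, using Lemma \ref{lem:threads}, and measure them. Let $\widehat S_j$ be $1/B$ times the sum of $w_iw_i^T$ over the samples with label $j$. Group the samples as in Lemma \ref{lem:forms}, with $g=\lceil B/k\rceil$. Then all $\widehat S_j$ are obtained from at most $2k$ products $W_cW_c^T$, in time $\Ot(k\MM(g))$.

For exact samples, $\E\|\widehat S_j-S_j\|_F^2\leq4\theta_j'/B$, since $\norm{w_i}^4\leq4$. By Markov's inequality, the error exceeds $\frac13(\theta_j'/K)^{1/2}$ with probability at most $0.09$. For our samples this probability is at most $0.1$. Now apply Claim \ref{cl:boost} for each $j$, with failure probability $\Delta/k$. A classical algorithm draws a sample by reading a uniform row and computing its responsibilities.
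\end{proof}

\begin{lemma}[Computing $\mu_j'$ and $\Sigma_j'$]\label{lem:musigma}
Let $g=\epsilon^{-1}\min\{d,1/\epsilon\}$. Means and positive definite covariances satisfying Definition \ref{def:update} can be computed with high probability, using $\Ot(kgd)$ queries and time $\Ot(k^{1.5}\MM(g)+kd^\omega)$.
\end{lemma}

\begin{proof}
Put $\rho=\epsilon/32$. If $\epsilon<1/d$, use Lemma \ref{lem:coherent} with $K=k(d+1)/(c_0\rho)$. Otherwise use Lemma \ref{lem:sample} with $K=k/(c_0\rho^2)$. In both cases $K=O(kg)$, and balance gives $\|\overline S_j-S_j\|_F\leq\rho\theta_j'$. Symmetrizing $\overline S_j$ preserves this bound.

Fix $j$. Let $T=S_j/\theta_j'$ and $\overline T=\overline S_j/(\overline S_j)_{00}$. Since $\norm T_F\leq2$,
$$\|\overline T-T\|_F=\frac{\|(\overline S_j-S_j)-((\overline S_j)_{00}-\theta_j')T\|_F}{(\overline S_j)_{00}}\leq\frac{3\rho}{1-\rho}\leq4\rho.$$
Read $\overline\mu_j$ and a symmetric matrix $\widehat\Sigma$ from $\overline T$ according to \eqref{eq:S}. Then $\|\overline\mu_j-\mu_j'\|\leq4\rho$. Using $\|\mu_j'\|\leq1$, we also get $\|\widehat\Sigma-\Sigma_j'\|_F\leq4\rho+4\rho(2+4\rho)\leq\epsilon/2$.

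It remains to make the estimate positive definite. The matrix $(\widehat\Sigma+|\widehat\Sigma|)/2$ is the Frobenius projection of $\widehat\Sigma$ onto the positive semidefinite cone, so it is also within $\epsilon/2$ of $\Sigma_j'$. Compute a symmetric approximation of it with spectral error $\xi=\epsilon/(8\sqrt d)$, and add $2\xi I$. The result satisfies $\overline\Sigma_j\succeq\xi I$ and $\|\overline\Sigma_j-\Sigma_j'\|_F\leq7\epsilon/8$.

To approximate $|\widehat\Sigma|$, start from $Z=\widehat\Sigma/2$ and iterate $Z\leftarrow(3Z-Z^3)/2$. The scalar map is odd and preserves $[0,1]$. It multiplies $z$ by at least $11/8$ on $[0,\frac12]$, and multiplies $1-z$ by at most $5/8$ on $[\frac12,1]$. After $O(\log(1/\xi))$ steps, $\widehat\Sigma Z$ is therefore within $\xi$ of $|\widehat\Sigma|$. Rounding errors grow by a constant factor per step, so this takes time $\Ot(d^\omega)$ per component.
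\end{proof}

\begin{lemma}[Computing $\theta'$]\label{lem:theta}
Let $g=1+1/(\sqrt k\delta_\theta)$. A positive probability vector with $\|\overline\theta-\theta'\|\leq\delta_\theta$ can be computed with high probability, using $\Ot(kgd)$ queries and time $\Ot(k^{1.5}\MM(g))$.
\end{lemma}

\begin{proof}
Use Lemma \ref{lem:coherent} with $K=2kg$. The entries $(\overline S_j)_{00}$ form a vector within $\sqrt k/K\leq\delta_\theta/2$ of $\theta'$. Project it, in time $\Ot(k)$, onto the simplex $\{\theta:\sum_j\theta_j=1,\ \theta_j\geq c_0/k\}$. This set is convex and contains $\theta'$, so the error does not grow.
\end{proof}

\subsubsection{Quantum estimation of the likelihood}

The stopping rule in \cite{KLP20} uses the average of $p(v_i)$, with each value encoded as a probability. We cover this quantity and also the average log-likelihood.

\begin{lemma}[Estimating the likelihood]\label{lem:like}
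Let $\epsilon_\tau\in(0,1]$. If $p(v_i)\leq1$ for all $i$, then $\frac1n\sum_ip(v_i)$ can be estimated to within $\epsilon_\tau$. If $|\log p(v_i)|\leq R$ for all $i$ and a known $R\geq1$, then $\frac1n\sum_i\log p(v_i)$ can be estimated to within $R\epsilon_\tau$. Both succeed with high probability, using $\Ot(d/\epsilon_\tau)$ queries and time $\Ot(k\MM(1/\epsilon_\tau)+kd^\omega)$.
\end{lemma}

\begin{proof}
Our rescaling shifts $\log p$ by a known constant, which we undo in the scores. Let $y_i\in[0,1]$ be $p(v_i)$ in the first case and $\frac12+\log p(v_i)/(2R)$ in the second. Let $H=\Theta(1/\epsilon_\tau)$ be a power of two with $2\pi/H\leq\epsilon_\tau/4$. A shared register holds a uniform superposition over $0\leq u<H$.

A thread reads a uniform row and makes one form call for each label $1,\dots,k$. It computes $\overline y_i\in[0,1]$ within $\epsilon_\tau/4$ of $y_i$, and sets a flag with probability $u\overline y_i/H$. Apply Theorem \ref{th:phase} with error $1/(100H)$ and run $H$ copies. This produces the phase $e^{\mathrm iu\overline y}$, where $\overline y$ is the average of the $\overline y_i$. Theorem \ref{th:pe} and a median give the average of the $y_i$ to within $\epsilon_\tau/2$. The cost follows from the second bound of Lemma \ref{lem:threads}, with $q=\Ot(k)$ and $t=\Ot(d+k)$.
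\end{proof}

\subsubsection{The cost of one iteration}

\begin{theorem}[Quantum EM for GMM]\label{th:main}
On a balanced input, Algorithm \ref{alg} computes with high probability an approximate update with positive weights and positive definite covariances. It makes $\Ot(dN)$ queries, with $N$ as in \eqref{eq:N}, and takes time $\Ot(kd^\omega+T_\theta+T_{\mu,\Sigma})$, where
$$T_\theta=k^{1.5}\,\MM\Big(1+\frac1{\sqrt k\,\delta_\theta}\Big),\qquad T_{\mu,\Sigma}=k^{1.5}\,\MM\Big(\frac{\min\{d,1/\epsilon\}}{\epsilon}\Big).$$
The likelihood estimate of Lemma \ref{lem:like} adds $\Ot(d/\epsilon_\tau)$ queries and time $\Ot(T_\ell)$, where $T_\ell=k\MM(1/\epsilon_\tau)$. If $\delta_\theta,\epsilon_\tau\geq\epsilon$, then:
\begin{enumerate}
\item the total time is $\Ot(k^{1.5}d^2\epsilon^{-1}\min\{d,1/\epsilon\}^{0.126}+kd^{2.251})$;
\item for fixed $\zeta\in(0,1/4]$ and $\epsilon\leq d^{-1/(4\zeta)}$, the total time is $\Ot(k^{1.5}d^{2+\zeta}/\epsilon)$.
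\end{enumerate}
\end{theorem}

\begin{proof}
The general bounds are the sums of those in Lemmas \ref{lem:gauss}, \ref{lem:musigma}, \ref{lem:theta} and \ref{lem:like}. If $\delta_\theta,\epsilon_\tau\geq\epsilon$, then $T_\theta+T_\ell=O(T_{\mu,\Sigma})$. Put $p=\min\{d,1/\epsilon\}$ and $g=p/\epsilon$.

For the first item take $\alpha=2$ and $\beta=0.126$. Then $\min\{d,\sqrt g\}=p$, so $\MM(g)=d^2p^\beta/\epsilon$.

For the second take $\alpha=1+1/(4\zeta)$ and $\beta=\zeta$, which Theorem \ref{th:mm} allows. Then $g=d/\epsilon\geq d^\alpha$, so $\MM(g)=d^{2+\zeta}/\epsilon$. This is at least $d^3$ and absorbs $d^\omega$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first prove quantum and classical lower bounds for an estimation problem on strings of signs. We then embed that problem in one EM iteration.

\subsection{Sums of majorities}

Let $h$ be odd, and let $\psi$ be either $\tanh$ or the sign function. We use only that $\psi$ is odd and nondecreasing, with $|\psi|\leq1$ and $\psi(1)\geq3/4$. The input consists of strings $x_{cs}\in\{\pm1\}^h$, indexed by a \emph{cell} $c\in[M]$ and by $s\in[t]$. A query reveals one sign. Define $F\in\R^M$ by
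$$F_c=\sum_{s=1}^t\psi(\langle x_{cs},\one\rangle).$$
An algorithm \emph{estimates $F$ with error $r$} if, on every input, its output satisfies $\|\widehat F-F\|\leq r\sqrt M$ with probability at least $2/3$.

\begin{lemma}[Quantum bound]\label{lem:qlb}
For odd $t$, estimating $F$ with error $1/5$ requires $\Omega(Mth)$ quantum queries.
\end{lemma}

\begin{proof}
Restrict to inputs in which every string has sum $\pm1$, and in each cell $c$ these $t$ sums add up to some $z_c\in\{\pm1\}$. Then $F_c=\psi(1)z_c$. A successful estimate has the wrong sign in at most a fraction $(1/5)^2/(3/4)^2<1/10$ of the cells. So for a uniform cell, the algorithm guesses $z_c$ wrongly with probability at most $\frac13+\frac23\cdot\frac1{10}=\frac25$.

Join two such inputs by an edge if they differ in one sign. Within cell $c$, a sign can be flipped exactly when it and the sum of its string both equal $z_c$, and the flip negates $z_c$. Each input therefore has exactly $D=(t+1)(h+1)/4$ neighbours in each cell.

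Defer all measurements, and let $\ket{\varphi_x}$ be the state of the algorithm on input $x$. Let $W=\E\,\mathrm{Re}\braket{\varphi_x|\varphi_y}$, over a uniform ordered edge $(x,y)$. Initially $W=1$. Suppose $x$ and $y$ differ in position $\nu$, and let $\Pi_\nu$ project onto queries to $\nu$. One query changes their inner product by at most
$$2\norm{\Pi_\nu\varphi_x}\norm{\Pi_\nu\varphi_y}\leq\norm{\Pi_\nu\varphi_x}^2+\norm{\Pi_\nu\varphi_y}^2.$$
The $MD$ edges at any input have distinct positions. Hence one query changes $W$ by at most $2/(MD)$.

Let $c$ be the cell of the random edge. The pairs $(x,c)$ and $(y,c)$ are both uniform, and they have opposite values of $z_c$. So the trace distance $\delta_{xy}$ of the final states has mean at least $1-2\cdot\frac25=\frac15$. Since $|\braket{\varphi_x|\varphi_y}|\leq1-\delta_{xy}^2/2$, the final value of $W$ is at most $1-1/50$. The algorithm thus makes at least $MD/100$ queries.
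\end{proof}

\begin{lemma}[Classical bound]\label{lem:clb}
For $t\geq1$, estimating $F$ with error $\sqrt t/10$ requires $\Omega(Mth)$ classical queries.
\end{lemma}

\begin{proof}
By Claim \ref{cl:boost}, constantly many repetitions give $\|\widehat F-F\|^2\leq0.09Mt$ except with probability $1/1000$. Choose the input uniformly, and fix the random bits so that this guarantee still holds. Suppose the resulting decision tree makes at most $T\leq Mth/400$ queries, none repeated.

Given the transcript, the unread signs are independent and uniform. For a string $\nu$, let $q_\nu$ be the number of signs read and $P_\nu$ their sum. Let $m_\nu$ be the conditional mean of $\psi(\langle x_\nu,\one\rangle)$. Each answer is a fresh uniform sign, so $\sum_\nu(P_\nu^2-q_\nu)$ is a martingale. Hence $\E\sum_\nu P_\nu^2=\E\sum_\nu q_\nu\leq T$.

If $q_\nu\leq h/2$, the sum $U$ of the unread signs is symmetric and takes each value with probability at most $\sqrt{2/h}$. Therefore
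$$|m_\nu|=|\E[\psi(U+P_\nu)-\psi(U)]|\leq\sqrt{2/h}\sum_{u\in\mathbb Z}|\psi(u+P_\nu)-\psi(u)|\leq2|P_\nu|\sqrt{2/h}.$$
Otherwise $m_\nu^2\leq1\leq2q_\nu/h$. It follows that $\E\sum_\nu m_\nu^2\leq10T/h\leq Mt/40$. With probability at least $1/2$, the transcript then satisfies $\sum_\nu m_\nu^2\leq Mt/20$. Fix such a transcript.

We can write $F-\widehat F=a+\sum_\nu Z_\nu$, where $a$ is fixed and the $Z_\nu$ are independent centred vectors of norm at most $2$. As $h$ is odd, $\psi(\langle x_\nu,\one\rangle)^2\geq9/16$ always. So the total variance is $\mathcal V\geq(\frac9{16}-\frac1{20})Mt\geq Mt/2$. Expanding the fourth power gives $\E\|\sum_\nu Z_\nu\|^4\leq3\mathcal V^2+4\mathcal V\leq11\mathcal V^2$.

Thus $G=\|F-\widehat F\|^2$ satisfies $\E G=\norm a^2+\mathcal V$ and $\E G^2\leq8(\norm a^4+11\mathcal V^2)\leq88(\E G)^2$. By the Paley--Zygmund inequality, $G\geq Mt/4$ with conditional probability at least $1/352$. The overall failure probability is at least $1/704$, a contradiction.
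\end{proof}

\subsection{Embedding in a GMM}

Each row of the hard dataset has three parts. A \emph{tag} selects a pair of components. A string of signs decides how the row is shared within that pair. A \emph{payload} selects the output entry in which this decision is recorded.

Let $k\geq2$ and $d\geq4$. Put $k_0=\lfloor k/2\rfloor$, and let $h$ be the largest odd integer with $4h\leq d$.

\begin{lemma}[Reduction]\label{lem:reduction}
Let $m,t$ be positive integers with $4k_0mt\leq n$. Suppose an algorithm computes an approximate update on all balanced inputs with $\delta_\mu/\sqrt\eta=\epsilon$, with probability $2/3$ and $T$ queries. Then, for $M=k_0m$ and $\psi=\tanh$, one can estimate $F$ using $O(T)$ queries with error
\begin{enumerate}
\item[(a)] $12\epsilon t\sqrt m$ if $m\leq h^2$, from the covariances;
\item[(b)] $12\epsilon t\sqrt m$ if $m\leq h$, from the means;
\item[(c)] $12\delta_\theta t\sqrt{k_0}$ if $m=1$, from the weights.
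\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The model.} Write points as $(\tau,y,x)\in\R^h\times\R^{2h}\times\R^h$, with any remaining coordinates zero. Choose tags $\tau_j=\lceil\sqrt{\ln(8k_0)}\rceil e_j$ if $k_0\leq h$, and $\tau_j=3je_1$ otherwise. In both cases $\sum_{l\neq j}e^{-\norm{\tau_l-\tau_j}^2/2}\leq1/8$ for every $j\in[k_0]$. Let $\rho$ be the least integer that is at least $\sqrt h$ and at least every $\norm{\tau_j}$, and put $\eta=4\rho^2$.

The components are the pairs $(l,\pm)$ with $l\in[k_0]$. They have equal weights, identity covariances and means $(\tau_l,0,\pm\one)$. If $k$ is odd, split $(1,-)$ into two identical components of half the weight. The responsibility of $(l,\pm)$ for a point $(\tau_j,y,x)$ is
\begin{equation}\label{eq:resp}
Q_{lj}\,\frac{1\pm\psi(\langle x,\one\rangle)}2,\qquad Q_{lj}=\frac{e^{-\norm{\tau_l-\tau_j}^2/2}}{\sum_{l'}e^{-\norm{\tau_{l'}-\tau_j}^2/2}}.
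\end{equation}
The diagonal entries of $Q$ lie in $[8/9,1]$, and the off-diagonal entries of each row and column sum to at most $1/8$. Hence $\norm{Q-I}\leq1/4$ and $\|Q^{-1}\|\leq4/3$.

\emph{The data.} Index the cells by $(j,c)\in[k_0]\times[m]$, so that $F$ is a $k_0\times m$ matrix. Each string $x$ in cell $(j,c)$ gives four rows:
\begin{enumerate}
\item[(a)] $(\tau_j,\sigma'\rho(e_{c_1}+\sigma e_{h+c_2}),\sigma x)$ for $\sigma,\sigma'\in\{\pm1\}$, where $c\mapsto(c_1,c_2)$ is a fixed injection into $[h]^2$;
\item[(b)] two copies of $(\tau_j,\sigma\rho e_c,\sigma x)$ for each $\sigma\in\{\pm1\}$;
\item[(c)] two copies of $(\tau_j,0,x)$ and two copies of $(\tau_j,0,0)$.
\end{enumerate}
Repeat all rows $u=\lfloor n/(4k_0mt)\rfloor$ times. Complete the dataset to $n$ rows with padding rows $(\tau_j,0,0)$, at most $4mt$ for each tag. Every row has squared norm between $1$ and $\eta$. The number $n_j$ of rows with tag $j$ is known, and satisfies $n/(2k_0)\leq n_j\leq8umt$.

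The input is balanced. Indeed, the factor $(1\pm\psi)/2$ in \eqref{eq:resp}, averaged over the rows with a given tag, equals $1/2$ in cases (a) and (b), and is at least $1/4$ in case (c). Allowing for the split component, every new weight is at least $\frac12\cdot\frac89\cdot\frac14\cdot\frac1{2k_0}\geq\frac1{9k}$. Each entry of $V$ depends on at most one sign, so a query to $V$ costs $O(1)$ queries to the strings.

\emph{Decoding.} Put $R_l=\frac12\sum_jQ_{lj}n_j$. This number is known and is at most $\frac92umt$. In cases (a) and (b) it is the total responsibility of $(l,+)$.

In case (a), the sign $\sigma'$ makes the payload of the new mean vanish. By \eqref{eq:resp}, the payload entry $(c_1,h+c_2)$ of the new covariance of $(l,+)$ equals $2u\rho^2(QF)_{lc}/R_l$. The covariance is known to within $\epsilon\eta=4\epsilon\rho^2$ in Frobenius norm. So we obtain each row of $QF$ to within $9\epsilon mt$.

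In case (b), the payload coordinate $c$ of the new mean of $(l,+)$ equals $2u\rho(QF)_{lc}/R_l$. The mean is known to within $2\epsilon\rho$, so again each row of $QF$ is obtained to within $9\epsilon mt$. In both cases, multiplying by $Q^{-1}$ gives $F$ with Frobenius error at most $12\epsilon mt\sqrt{k_0}=12\epsilon t\sqrt m\sqrt M$.

In case (c), we have $n\theta'_{(l,+)}=R_l+u(QF)_l$ and $n/u\leq8k_0t$. We obtain $F$ to within $\frac43\cdot8k_0t\delta_\theta\leq12\delta_\theta t\sqrt{k_0}\sqrt M$.
\end{proof}

\begin{theorem}[Query complexity of an EM iteration]\label{th:lower}
Let $k\geq2$, $d\geq4$, $n\geq2k$ and $\epsilon\leq1/120$. Computing an approximate update on balanced inputs with probability $2/3$ requires
$$\Omega\big(d\min\{n,N\}\big)\ \text{quantum queries}\qquad\text{and}\qquad\Omega\Big(d\min\Big\{n,\frac k{\epsilon^2}+\frac1{\delta_\theta^2}\Big\}\Big)\ \text{classical queries}.$$
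This holds even if all current covariances are the identity. Both bounds are tight up to the factors hidden by $\Ot$.
\end{theorem}

\begin{proof}
Put $n_0=n/(4k_0)\geq1$ and $E=1/(60\epsilon)\geq1$. For the quantum bound, apply case (a) of Lemma \ref{lem:reduction} with $m=\lfloor\min\{h^2,E^2,n_0\}\rfloor$. Let $t$ be the largest odd integer not exceeding $\min\{E/\sqrt m,n_0/m\}$. The error is then at most $1/5$, and
$$mt\geq\tfrac13\min\{E\sqrt m,n_0\}=\Omega(\min\{Eh,E^2,n_0\}).$$
Lemma \ref{lem:qlb} gives the bound $\Omega(k_0mth)=\Omega(d\min\{n,kd/\epsilon,k/\epsilon^2\})$.

Next apply case (c), with $t$ the largest odd integer not exceeding $\min\{1/(60\delta_\theta\sqrt{k_0}),n_0\}$. This gives $\Omega(d\min\{n,\sqrt k/\delta_\theta\})$. If no positive such $t$ exists, then $\sqrt k/\delta_\theta=O(k)$, and the previous bound already covers this term.

For the classical bound use Lemma \ref{lem:clb} with $m=1$. Case (b) with $t=\lfloor\min\{(120\epsilon)^{-2},n_0\}\rfloor$ gives $\Omega(d\min\{n,k/\epsilon^2\})$. Case (c) with $t=\lfloor\min\{(120\delta_\theta)^{-2}/k_0,n_0\}\rfloor$ gives $\Omega(d\min\{n,1/\delta_\theta^2\})$. If this $t$ is zero, the term is again already covered.

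For tightness, $nd$ queries read the whole dataset, and Theorem \ref{th:main} gives the other quantum upper bound. Classically, use Lemma \ref{lem:sample} with $K=O(k/\epsilon^2+1/\delta_\theta^2)$ and recover the parameters as in Lemma \ref{lem:musigma}. The weights then have squared error at most $\sum_j\theta_j'/K=1/K$.
\end{proof}

In the hard datasets, the absolute values of all entries are independent of the hidden strings. Row norms, length-squared samples and the partial sums stored by the data structure of \cite{KP17} therefore carry no information. The state preparation performed by that structure costs $O(1)$ sign queries. So Theorem \ref{th:lower} also holds when these operations are allowed, which covers both QEM and classical sampling-based algorithms.

\subsection{The dependence of the time on $k$}

The time in Theorem \ref{th:main} has a factor $\sqrt k$ that the query bound lacks. The following reduction gives evidence, though not a proof, that it is hard to avoid.

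\begin{claim}\label{cl:ov}
Let $\mathcal Y,\mathcal Z\subseteq\{0,1\}^h$ have $m$ elements each. One approximate update on a balanced input with $k=2m$, $n=3m$, $d=5h+1$ and $\epsilon=1/10$ decides, for every $y\in\mathcal Y$, whether some $z\in\mathcal Z$ is orthogonal to $y$.
\end{claim}

\begin{proof}
Use blocks of lengths $h,h,h,2h+1$, and set
$$v_y=(y,\one-y,0,0),\qquad a_y=(y,\one-y,0,\one),\qquad c_z=(-z,0,\one-z,0).$$
The dataset consists of all these points, so $\eta=3h+1$. The components have means $a_y$ and $c_z$, equal weights, and covariance $\sigma^2I$ with $1/\sigma^2=\lceil2\ln(300m)\rceil$. Squared distances are integers. So a point gives responsibility at most $1/(300m)$ to each component whose mean is not nearest to it. Each mean is also a data point, and hence the input is balanced.

We have $\norm{v_y-c_z}^2=2h+2\langle y,z\rangle$ and $\norm{v_y-a_y}^2=2h+1$, while $\norm{v_y-a_{y'}}^2\geq2h+3$ for $y'\neq y$. The last block of the new mean of component $a_y$ has the form $\lambda\one$. If $y$ has an orthogonal partner, then $\lambda\geq0.98$. Otherwise $v_y$ joins this component and $\lambda\leq0.51$. The update determines $\lambda$ to within $\frac1{10}\sqrt{3/2}<0.13$, which separates the two cases.
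\end{proof}

Time $k^{1.5-c}\,\mathrm{poly}(d)$ at constant precision, for some $c>0$, would thus beat the algorithm that runs one Grover search for each $y$. We know of no algorithm that does so.

\section{Conclusions}

We have determined the query complexity of one EM iteration for a balanced GMM in $n$, $d$, $k$ and both precisions, for quantum and for classical algorithms. The quantum bound is attained by an algorithm whose time has no polynomial dependence on condition numbers. For fixed $k$ and high enough precision, that time is optimal up to a factor $d^\zeta$.

As in \cite{KLP20}, the guarantees concern a single iteration, and we make no claim about the number of iterations. The algorithm also relies on asymptotically fast matrix multiplication, and it may use a number of qubits comparable to its running time. It remains open whether the same time is possible with few qubits, and whether the factors $\sqrt k$ and $d^\zeta$ can be removed.

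\appendix
\section{Supplementary Material}

\subsection{Special cases of GMM}

In a diagonal GMM, the update keeps only the diagonal of each $\Sigma_j'$. In an iteration of $k$-means, each point is assigned to its nearest centre, with ties shared equally, and only the means are returned. We take these centres to be fixed-point vectors.

\begin{corollary}[Diagonal mixtures and $k$-means]\label{cor:diag}
Let $N_1=(k/\epsilon)\min\{\sqrt d,1/\epsilon\}+\sqrt k/\delta_\theta$. Under the hypotheses of Theorem \ref{th:lower}, an approximate update of a diagonal GMM has quantum query complexity $\widetilde\Theta(d\min\{n,N_1\})$. It can be computed in time $\Ot(\sqrt k\,dN_1)$. The same holds for a balanced iteration of $k$-means, with the term $\sqrt k/\delta_\theta$ omitted.
\end{corollary}

\begin{proof}
Replace $w_iw_i^T$ by the vector in $\R^{2d+1}$ that lists $1$, the coordinates of $v_i$, and their squares. For $\eta=1$ its norm is at most $\sqrt3$. The scores and the products $\langle x,Y\rangle$ are linear in this vector. A layer of form calls is thus one lookup followed by inner products, and $dg$ replaces $\MM(g)$. The classical linear algebra costs $\Ot(kd)$. Each moment vector has $2d+1$ entries, so $K=O(k\sqrt d/\epsilon)$ suffices in Lemma \ref{lem:coherent}. For $k$-means, take $s_j=-\norm{v_i-\mu_j}^2$ in Lemma \ref{lem:label}, and set the last flag exactly when $s_j=s^*$.

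For the lower bound, repeat the proof of Theorem \ref{th:lower} with case (b) in place of case (a), and with $m=\lfloor\min\{h,E^2,n_0\}\rfloor$. For $k$-means, \eqref{eq:resp} holds with $Q=I$ and with $\psi$ the sign function, and Lemma \ref{lem:qlb} covers this choice.
\end{proof}

For even $k$, ties occur only on the known padding rows. The $k$-means lower bound then holds, up to constants, for any fixed tie-breaking rule.

\subsection{Quantum MAP estimate of GMM}

Take a Dirichlet prior with parameters $a_j\geq1$ and a Normal-inverse-Wishart prior with parameters $(m_0,\iota_0,\nu_0,\Psi_0)$. Put $r_j=n\theta_j'$ and $D=\nu_0+d+2$. The MAP update \cite{Mur12} is
$$\theta_j^{\rm MAP}=\frac{r_j+a_j-1}{n+\sum_la_l-k},\qquad\mu_j^{\rm MAP}=\frac{r_j\mu_j'+\iota_0m_0}{r_j+\iota_0},$$
$$\Sigma_j^{\rm MAP}=\frac{\Psi_0+r_j\Sigma_j'+\frac{\iota_0r_j}{\iota_0+r_j}(\mu_j'-m_0)(\mu_j'-m_0)^T}{D+r_j}.$$

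\begin{corollary}[MAP estimates]
If $\norm{m_0}^2\leq\eta$ and $\norm{\Psi_0}_F\leq D\eta$, then the MAP update can be computed with the errors of Definition \ref{def:update}, at the cost stated in Theorem \ref{th:main}.
\end{corollary}

\begin{proof}
The map $\theta'\mapsto\theta^{\rm MAP}$ is $1$-Lipschitz. The new mean is a combination of $\mu_j'$ and $m_0$, which have norm at most $\sqrt\eta$. The new covariance is a combination of $\Psi_0/D$, $\Sigma_j'$ and $(\mu_j'-m_0)(\mu_j'-m_0)^T$, which have Frobenius norm $O(\eta)$. All the coefficients lie in $[0,1]$, and they change by $O(\epsilon)$ when $r_j$ changes by a factor $1\pm\epsilon/32$. The proof of Lemma \ref{lem:musigma} provides $r_j$ to this relative accuracy. The errors are therefore $O(\epsilon\sqrt\eta)$ and $O(\epsilon\eta)$, and it suffices to divide $\epsilon$ by a constant.
\end{proof}

\end{document}
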